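\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\tO}{\widetilde O}
\newcommand{\Jmin}{\underline J}
\newcommand{\Jmax}{\overline J}

\title{Flow Balance Makes Myopic Pricing Learn Linear Demand\\ When Price Limits Are Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who fits a linear demand curve by least squares, and always posts the best price for the fit, can converge to a wrong price. The vehicle pricing policy of Yu, Wei, and Berry therefore perturbs its prices every other day. We prove that the vehicle flow balance constraint in their model generates enough price variation by itself. We assume linear demand, bounded nondegenerate i.i.d.\ shocks, and slack price limits, and we keep the slope estimates in range by a smooth increasing map. After two initial prices, the myopic policy then learns the demand on all $m$ links with no experimentation. Its expected time-average regret over $D$ days is $O(D^{-\gamma})$, where $\gamma=15^{-m}$. With two locations, on trees, and on one-way rings, the regret is $O(D^{-1/3})$ up to logarithms. The general regret bound holds for every system of linear equality constraints on supply that involves every link, and it can fail for an unconstrained link. With hard clipping of the estimates, we prove learning on almost every path where the clipping and the price cap are eventually inactive.
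\end{abstract}

\section{Introduction}
A vehicle service provider sets a price and a vehicle supply on every origin-destination pair, or link. Vehicles must leave each location at the rate at which they arrive, so these decisions are coupled. When demand is unknown, the simplest policy is \emph{myopic}: each day, fit the demand curves to the data and act as if the fit were exact.

For a single product this policy is known to fail \cite{LR,dBZ14,KZ14}. Prices can settle before the slope of demand has been identified, an outcome called \emph{incomplete learning}. Yu, Wei, and Berry \cite{YWB} formulated the learning problem for vehicle networks and observed poor learning by a myopic policy in simulation. They proposed deliberate price offsets on every second day, and proved a time-average regret of $O((\ln D)^{1/2}D^{-1/4})$. Flow balance is the main obstacle in their analysis.

We ask whether a provider who must balance its flows needs to experiment at all. Under the conditions below it does not, and flow balance is the reason.

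\subsection{Our Work}
Demand is linear, with unknown intercept and slope on each link. Shocks are bounded, nondegenerate, and i.i.d.\ over days. There are no covariates or cross-price effects, and the optimal prices are constant over time.

{\bf I. Learning Without Exploration.} Suppose that the price limits are slack (Assumption \ref{ass}) and that slope estimates are truncated smoothly. From any two distinct initial prices per link, the myopic policy learns the demand and has time-average regret $O(D^{-\gamma})$, with $\gamma=15^{-m}$ (Theorems \ref{th:est} and \ref{th:reg}). This exponent is very small on a large network, where policies that experiment have far better guarantees. With two locations, on trees, and on one-way rings, we obtain the exponent $1/3$ up to logarithms. In the two-location case of \cite{YWB}, this improves on their exponent $1/4$ with no offsets at all.

{\bf II. Which Constraints Suffice.} The general regret bound holds for arbitrary linear equality constraints on supply, provided that every link appears in one of them. Examples include a fixed fleet size and products that must exactly fill a shared capacity. For an unconstrained link, the same policy can have nonvanishing regret under the same assumptions (Proposition \ref{pr:fail}).

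{\bf III. Hard Clipping.} The myopic policy of \cite{YWB} clips its estimates to a box. We prove that it can fail to learn only if the clipping or the price cap is active infinitely often. For interior instances, a warm start makes the probability of this event arbitrarily small (Theorem \ref{th:clip}).

\subsection{Related Work}
\subsubsection{Spatial Pricing of Vehicle Service}
Pricing with known demand is studied in \cite{BCS,BFL}. We take our model and benchmark from \cite{YWB}. The connection between optimal prices and resistor networks is due to \cite{YWB19,YWB}. In \cite{YWB} it bounds from above the effect of one link's estimation error on other prices. We use the same linear structure to bound that effect from below.

\subsubsection{Pricing with Unknown Demand}
Incomplete learning under iterated least squares was established by Lai and Robbins \cite{LR}, and for pricing by den Boer and Zwart \cite{dBZ14}; see also \cite{KZ18}. With deliberate experiments, time-average regret near $D^{-1/2}$ is attainable in standard pricing models \cite{KZ14}, including models with resource constraints \cite{AJS}.

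The positive results we know for myopic pricing rely on a further source of information. This may be a demand family in which every price is informative \cite{BR}, a known point on the demand curve \cite{KZ14}, or random covariates \cite{QB}. The closest result is that of den Boer and Zwart \cite{dBZ15} for finite inventories. There the optimal price itself varies with the remaining stock and time. In our model the optimal price is constant, and all the variation comes from the provider's own estimation errors.

\subsubsection{Greedy Bandit Algorithms}
Greedy algorithms succeed in contextual bandits with diverse contexts \cite{BBK}. For finite reward structures, Slivkins, Xu, and Zuo \cite{SXZ} show that failure is equivalent to the existence of a \emph{decoy}. This is a wrong model whose best action is suboptimal and which predicts the outcome of that action correctly. Our continuous problem has a continuum of such models (Section \ref{sec:diff}), yet the myopic policy escapes them.

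\section{Model}
\subsection{Users' Demand}
Let $\cE$ be a set of $m$ links. On day $d$, the price $p_e^d\le p_{\max}$ on link $e$ produces the observed demand
\[
y_e^d=\alpha_e-\beta_ep_e^d+\epsilon_e^d .
\]
The parameters $\theta_e=(\alpha_e,\beta_e)$ are unknown. Each $\beta_e$ lies in a known interval $[\beta_{\min},\beta_{\max}]$ with $\beta_{\min}>0$. The vectors $\epsilon^d$ are i.i.d.\ and bounded, with mean zero and a positive definite covariance matrix.

As in \cite{YWB}, the provider knows $\epsilon_e^-=\E\min\{\epsilon_e^d,0\}$, and demand is nonnegative at $p_{\max}$. Since $\epsilon_e^-$ exceeds the essential infimum of $\epsilon_e^d$,
\begin{equation}\label{w0}
w_0:=\tfrac12\min_e\,(\alpha_e-\beta_ep_{\max}+\epsilon_e^-)>0 .
\end{equation}

\subsection{Provider's Decisions and Payoff}
Each day the provider chooses prices and a supply vector $w^d\ge0$ subject to
\begin{equation}\label{con}
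Bw^d=\kappa ,
\end{equation}
where $B$ and $\kappa$ are known. For \emph{flow balance}, $B$ is the location-link incidence matrix and $\kappa=0$. The model of \cite{YWB} is flow balance on the complete network. We delete redundant equations, so that $B$ has full row rank. With travel times $\xi_e>0$ and vehicle cost $c$, the daily payoff is
\[
\Pi(p,w,\epsilon)=\sum_e\xi_e\big[p_e\min\{\alpha_e-\beta_ep_e+\epsilon_e,\,w_e\}-cw_e\big].
\]

Take the finest partition of $\cE$ for which the row space of $B$ is a direct sum of subspaces supported on the parts. We call the parts \emph{components}. A component with one link is either \emph{unconstrained} (its column of $B$ is zero) or \emph{fixed} (equation \eqref{con} determines its supply). Links in larger components are \emph{coupled}. The number of \emph{degrees of freedom} of a component is the dimension of the part of $\ker B$ supported on it.

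Under flow balance on a strongly connected network without self-loops, every link lies on a cycle and is therefore coupled. Every component has one degree of freedom in a two-location network, in a tree of two-way links, and in a one-way ring.

\subsection{Performance Metric}
Given demand lines $\vartheta=(a_e,b_e)_{e\in\cE}$ with $b_e>0$, let $P(\vartheta)$ solve
\begin{equation}\label{qp}
\max_p\ \sum_e\xi_e\big[(w_e+\epsilon_e^-)p_e-cw_e\big]
\quad\text{s.t.}\quad w_e=a_e-b_ep_e,\quad Bw=\kappa .
\end{equation}
This is the planning problem of \cite{YWB} when the price limits do not bind. It is strictly concave and separates over components. Let $\sigma$ be the multiplier of \eqref{con} and put $W_e=w_e+\epsilon_e^-$. The optimality condition has the two equivalent forms
\begin{equation}\label{kkt}
p_e=\frac{a_e+\epsilon_e^-+b_ec}{2b_e}+\frac{(B^\top\sigma)_e}{2\xi_e},
\qquad
\frac{W_e}{b_e}=p_e-c-\frac{(B^\top\sigma)_e}{\xi_e}.
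\end{equation}
Both $P$ and $\sigma$ are smooth functions of $\vartheta$.

The clairvoyant policy uses $p^*=P(\theta)$ and $w_e^*=\alpha_e-\beta_ep_e^*$, which are feasible under the hypotheses of our results. As in \cite{YWB}, this benchmark sets supply equal to expected demand. The time-average regret is
\[
\Delta_D=\E\,\frac1D\sum_{d=1}^D\big[\Pi(p^*,w^*,\epsilon^d)-\Pi(p^d,w^d,\epsilon^d)\big].
\]

\section{The Myopic Pricing and Supply Policy}
\subsection{Estimation of Demand Model Parameters}
Fix a link and omit its index. After $s\ge2$ days, let $\bar p_s$ and $\bar y_s$ be the average price and demand. The \emph{price dispersion} and the least squares slope are
\[
J_s=\sum_{d\le s}(p^d-\bar p_s)^2,\qquad
\tilde\beta_s=-\frac1{J_s}\sum_{d\le s}(p^d-\bar p_s)y^d .
\]
Problem \eqref{qp} needs positive slopes. We fix a $C^2$ map $\psi:\mathbb R\to[b_-,b_+]\subset(0,\infty)$ with bounded first and second derivatives. We require that $\psi$ be the identity on $[\beta_{\min},\beta_{\max}]$ and that $\inf_x(1+x^2)\psi'(x)>0$. Extending the identity by two scaled arctangents gives such a map. The estimate $\vartheta^s$ is given by
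\[
b_s=\psi(\tilde\beta_s),\qquad a_s=\bar y_s+b_s\bar p_s .
\]
It is the ordinary least squares estimate whenever $\tilde\beta_s\in[\beta_{\min},\beta_{\max}]$.

\subsection{The Policy}
A decision is \emph{admissible} if its prices lie in a fixed interval $[p_{\min},p_{\max}]$ and its supplies are nonnegative and satisfy \eqref{con}.

\medskip\noindent{\bf Policy 1 (Myopic).} On days 1 and 2, use fixed admissible decisions with $p_e^1\ne p_e^2$ for every $e$. On day $s+1\ge3$, use the prices and supplies that solve \eqref{qp} for $\vartheta^s$. If they are not admissible, repeat the previous decision.

\begin{assumption}[Slack limits]\label{ass}
Take any $q\in[p_{\min},p_{\max}]^m$ and $b\in[b_-,b_+]^m$, and put $a_e=\alpha_e+(b_e-\beta_e)q_e$. Then the solution of \eqref{qp} for $(a,b)$ has prices in $(p_{\min},p_{\max})$ and positive supplies.
\end{assumption}

The lines in this assumption are those that predict mean demand correctly at some admissible prices. The assumption holds, for example, if $p^*$ is interior and $[b_-,b_+]$ is short enough. It plays the role of the assumption in \cite{YWB} that the multipliers of the price cap vanish.

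\section{Performance of the Policy}
Put $\gamma=15^{-m}$. Constants may depend on the instance, on $\psi$, and on the initial decisions. All proofs are in the appendices.

\subsection{Upper Bound on Squared Estimation Error}
\begin{theorem}\label{th:est}
Under Assumption \ref{ass} and Policy 1, every coupled link $e$ satisfies $\vartheta_e^s\to\theta_e$ almost surely and
\[
\E\|\vartheta_e^s-\theta_e\|^2=O(s^{-\gamma}).
\]
If the component of $e$ has one degree of freedom, the bound is $O((\ln s)^Cs^{-1/3})$ for a constant $C$.
\end{theorem}

\subsection{Difficulty of the Analysis}\label{sec:diff}
Wrong beliefs can confirm themselves despite the constraints. Take any $q$ near $p^*$ whose true mean demands satisfy \eqref{con}. Draw lines through these mean demands, and choose their slopes to satisfy the second form of \eqref{kkt} with the true multiplier. The resulting model recommends $q$ and predicts the mean demand at $q$ exactly.

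Noise does keep prices moving. The estimated demand levels fluctuate by about $s^{-1/2}$, and prices must follow to keep the planned flows balanced. However, such movements add only about $\sum_s1/s$ to the dispersion. This is the borderline at which adaptive least squares can be inconsistent, as Lai and Wei \cite{LW} showed.

\subsection{Solution Based on Transfer Currents}
The small movements are amplified through the slope estimates. Restrict attention to one component with at least two links, and define
\[
G=\operatorname{diag}(b_e/\xi_e),\qquad Y=Y(b)=GB^\top(BGB^\top)^{-1}B .
\]
Under flow balance, $Y$ is the transfer current matrix \cite{LP} of the resistor network of \cite{YWB19,YWB}, with one resistor for each link. In particular, $Y_{ee}$ is the conductance of $e$ times the effective resistance between its endpoints.

\begin{proposition}\label{pr:sens}
Perturb the demand lines, and let $\ell_e=da_e-p_e\,db_e$. The differential of $P$ is given by
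\begin{equation}\label{sens}
b_e\,dp_e=\ell_e-\frac12\sum_f(I-Y)_{ef}\Big(\ell_f+\frac{W_f}{b_f}\,db_f\Big).
\end{equation}
There is $c_0>0$ such that, for all $b\in[b_-,b_+]^m$:
(i) $1-Y_{ee}\ge c_0$ for every $e$;
(ii) for every nonempty proper subset $\cS$ of the component, some $e\in\cS$ and $f\notin\cS$ have $|Y_{ef}|\ge c_0$.
\end{proposition}

Let $u_e$ be the deviation of the price on $e$ from its running mean. A shock on $e$ moves the slope estimate by about $u_e/J_e$. By (i), it moves the price by a comparable amount. A convexity argument then shows that a link with $J_e\le K$ can accumulate a total absolute deviation of only about $K^2$.

On the other hand, balancing the flows across a cut requires a total absolute deviation of about $\sqrt s$ between days $s$ and $2s$. Hence some link in every cut has polynomially large dispersion. Property (ii) lets us pass this growth to the remaining links, one at a time.

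\subsection{Upper Bound on Time-Average Regret}
\begin{theorem}\label{th:reg}
Suppose that Assumption \ref{ass} holds and that $B$ has no zero column. Then Policy 1 satisfies
\[
|\Delta_D|=O(D^{-\gamma}).
\]
If, in addition, every component has at most one degree of freedom, then
\[
|\Delta_D|=O\big((\ln D)^CD^{-1/3}\big).
\]
\end{theorem}

The condition on $B$ cannot be dropped.

\begin{proposition}\label{pr:fail}
There is an instance with one unconstrained link and uniformly distributed shocks that satisfies Assumption \ref{ass} and has the following property. For suitable initial prices, Policy 1 converges with positive probability to an interior price other than $p^*$, and $\liminf_D\Delta_D>0$.
\end{proposition}

\subsection{The Clipped Myopic Policy}
The myopic policy of \cite{YWB} projects the least squares estimate onto a box $\Theta=([\alpha_{\min},\alpha_{\max}]\times[\beta_{\min},\beta_{\max}])^m$. It then solves \eqref{qp} with the cap $p_e\le p_{\max}$. Call a day \emph{interior} if neither the projection nor the cap changes anything. We initialize this policy by alternating, for $n_0\ge2$ days, between two fixed feasible decisions whose prices differ on every link.

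\begin{theorem}\label{th:clip}
Consider flow balance on the complete network. Suppose that $\theta$ is interior to $\Theta$ and that $p_e^*<p_{\max}$ for all $e$. Assumption \ref{ass} is not required.
\begin{enumerate}
\item[(i)] Almost surely on the event that all but finitely many days are interior, the squared estimation error and the realized time-average regret after $D$ days are $O(D^{-\gamma})$.
\item[(ii)] For every $A>0$ there is $C_A$, independent of $n_0$, such that all days after $n_0$ are interior with probability at least $1-C_An_0^{-A}$.
\end{enumerate}
\end{theorem}

These results are compatible with the simulation in \cite{YWB}, which uses a narrow box, a large network, and a finite horizon.

\section{Conclusion and Future Extensions}
With linear demand, slack price limits, and smooth truncation, linear equality constraints on supply remove the incomplete learning of myopic least squares pricing. Vehicle flow balance is one such constraint.

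We have not proved that our exponents are tight. It remains open whether $1/3$ is exact for two locations, and whether an almost sure rate independent of the network size holds. Our proofs also do not cover nonlinear demand, or inequality constraints that bind only part of the time.

\appendix
\section*{Appendices}
{\bf Outline.} Appendix \ref{A} collects the probabilistic estimates. Appendix \ref{B} computes the daily change in prices. Appendix \ref{C} proves three lemmas on price deviations, and Appendix \ref{D} deduces that the dispersion grows. Appendix \ref{E} proves the theorems, and Appendix \ref{F} proves Proposition \ref{pr:fail}.

\section{Preliminaries}\label{A}
Appendices \ref{A}--\ref{D} apply to any policy with uniformly bounded decisions that obey \eqref{con} and the cap, and with fixed initial prices $p_e^1\ne p_e^2$. The estimates then lie in a fixed compact box that contains $\theta$ and on which $b_e\ge b_-$. On this box, $P$, $\sigma$, $W$ and $Y$ are bounded and have bounded derivatives of the first two orders.

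Let $\cF_s$ contain the first $s$ days and the decision for day $s+1$. Call time $s$ \emph{myopic} if this decision solves \eqref{qp} for $\vartheta^s$. Put $\tau_n=\exp\sqrt{\ln n}$, and call $n$ \emph{settled} if every time in $[\tau_n,n]$ is myopic.

The letter $C$ denotes a deterministic constant that may change between occurrences. We write $X\lesssim Z$ if $X\le C(\ln n)^CZ$, and $X=\tO(Z)$ if $|X|\lesssim Z$. The integer $n$ is always large.

For one link, let $\bar\epsilon_s$ be the average shock, and define
\[
u_s=p^{s+1}-\bar p_s,\quad \tilde u_s=\frac{s\,u_s}{s+1},\quad
g_s=\frac{\tilde u_s}{J_{s+1}},\quad h_s=\frac1{s+1}+\tilde u_sg_s,\quad
z_s=\bar\epsilon_s-(b_s-\beta)u_s .
\]
We write $u_e(s)$, $J_e(s)$, and so on when the link matters. The standard least squares recursions are
\begin{equation}\label{rec}
\begin{gathered}
\bar p_{s+1}=\bar p_s+\frac{u_s}{s+1},\qquad J_{s+1}=J_s+\tilde u_su_s,\\
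\tilde\beta_{s+1}=\tilde\beta_s-g_sr_s,\qquad r_s=\epsilon^{s+1}-\bar\epsilon_s+(\tilde\beta_s-\beta)u_s .
\end{gathered}
\end{equation}
At a myopic time,
\begin{equation}\label{supply}
w^{s+1}=\bar y_s-b_su_s=\alpha-\beta\bar p_s+\bar\epsilon_s-b_su_s=\alpha-\beta p^{s+1}+z_s .
\end{equation}
For $s\ge2$ we have $C^{-1}\le J_s\le Cs$, $J_{s+1}\le CJ_s$, and $\tilde u_sg_s\le(J_{s+1}-J_s)/J_{s+1}$. Hence
\begin{equation}\label{h}
\sum_{s=2}^nh_s\le C\ln n,\qquad
(s^{-1}+|g_s|)\,|u_s|\le Ch_s,\qquad
(s^{-1}+|g_s|)^2\le Ch_s/J_s .
\end{equation}

Call a sequence of events \emph{overwhelming} if, for every $A$, the $n$th event fails with probability at most $C_An^{-A}$. Let $M_{s+1}$ be martingale differences with $|M_{s+1}|\le c_s\le C\ln n$, where $c_s$ is $\cF_s$-measurable. The following event is overwhelming:
\begin{equation}\label{mart}
\Big|\sum_{t\le s<T}M_{s+1}\Big|\le C\ln n\,\Big(n^{-2}+\sum_{t\le s<T}c_s^2\Big)^{1/2}
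\quad\text{for all }t<T\le n .
\end{equation}
Indeed, $\exp(\lambda\sum M_{s+1}-\frac{\lambda^2}2\sum c_s^2)$ is a supermartingale. It ever exceeds $e^{(\ln n)^2}$ with probability at most $e^{-(\ln n)^2}$. Take a union bound over $t$ and over the values $\lambda=\pm2^k$ with $|\lambda|\in[n^{-1},n^2]$, and then optimize $\lambda$.

Call a set $\cA$ of links a \emph{cut} if it contains the support of a nonzero vector in the row space of $B$. Fix one such vector $\lambda_\cA$ for each cut.

\begin{lemma}\label{lem:good}
There are overwhelming events $\Omega_n$ on which the following hold. For every link and $2\le s\le n$,
\begin{equation}\label{err}
|\bar\epsilon_s|\le Cs^{-1/2}\ln n,\qquad
|\tilde\beta_s-\beta|+|b_s-\beta|+|a_s-\alpha|\lesssim J_s^{-1/2},\qquad z_s^2\lesssim h_s .
\end{equation}
For every cut $\cA$, integer $t\in[\tau_n,n/2]$, and real $x$,
\begin{equation}\label{osc}
\sum_{t\le s<2t}|\lambda_\cA\cdot\bar\epsilon_s-x|\gtrsim\sqrt t .
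\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1: Estimation errors.} The first bound follows from \eqref{mart}. The second is a version of the bound of Lai and Wei \cite{LW}. We have
\[
J_s(\tilde\beta_s-\beta)=-\sum_{j<s}\tilde u_j\epsilon^{j+1}+\sum_{j<s}\tilde u_j\bar\epsilon_j .
\]
The first sum is $\tO(\sqrt{J_s})$ by \eqref{mart}, and the second is $\tO(\sqrt{J_s})$ by Cauchy--Schwarz. Also $|b_s-\beta|\le C|\tilde\beta_s-\beta|$ and $a_s-\alpha=\bar\epsilon_s+(b_s-\beta)\bar p_s$. Finally, $z_s^2\lesssim 1/s+u_s^2/J_s\le Ch_s$.

{\bf Step 2: Oscillation of running means.} Put $X^d=\lambda_\cA\cdot\epsilon^d$, which has positive variance, and $k=\lfloor t/(\ln n)^3\rfloor$. By the Paley--Zygmund inequality, a sum of $k$ of these variables exceeds $\sqrt k/C$ in absolute value with probability at least $1/C$.

Each residue class modulo $k$ contains at least $(\ln n)^3-2$ indices $s$ with $t\le s<2t-k$. Their sums $X^{s+1}+\dots+X^{s+k}$ are independent. So on an overwhelming event, for every $t$ and every class, one of these sums exceeds $\sqrt k/C$ in absolute value. For that $s$,
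\[
\bar X_{s+k}-\bar X_s=\frac{X^{s+1}+\dots+X^{s+k}-k\bar X_s}{s+k},\qquad
|k\bar X_s|\le C\sqrt{k/\ln n}.
\]
Thus each class contributes at least $\sqrt k/(Ct)$ to the sum in \eqref{osc}. The total is at least $k^{3/2}/(Ct)\gtrsim\sqrt t$.
\end{proof}

We also include in $\Omega_n$ the bound \eqref{mart} for one further martingale per coupled link. It is defined in the proof of Lemma \ref{lem:chase}.

\section{The Daily Change in Prices}\label{B}
In Appendices \ref{B}--\ref{D} we work within one component with at least two links. The symbols $B$, $\kappa$, $m$, and all sums over links refer to that component. Put
\[
H_s=\sum_fh_f(s),\qquad \Jmin_s=\min_fJ_f(s),\qquad \Jmax_s=\max_fJ_f(s),
\]
and let $Y(s)$ be the matrix $Y$ for the slopes at time $s$.

\begin{proof}[Proof of Proposition \ref{pr:sens}]
We have $dw_e=\ell_e-b_e\,dp_e$. Differentiating the second form of \eqref{kkt} gives
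\[
dw=\chi-\tfrac12GB^\top d\sigma,\qquad \chi_f=\tfrac12\big(\ell_f+W_f\,db_f/b_f\big).
\]
The equation $B\,dw=0$ yields $dw=(I-Y)\chi$, which proves \eqref{sens}.

The matrix $G^{-1/2}YG^{1/2}$ is the orthogonal projection onto the range of $G^{1/2}B^\top$. If its entries in $\cS\times\cS^c$ all vanished, the row space of $B$ would split along $\cS$. This is impossible within a component. If $Y_{ee}=1$, the other entries in row $e$ of the projection would vanish, which is the case $\cS=\{e\}$. Compactness now gives $c_0$.
\end{proof}

\begin{lemma}\label{lem:step}
Fix a link $e$. There are $\cF_s$-measurable vectors $V_s$, whose norms $v_s$ always satisfy $v_s^2\le CH_s/\Jmin_s$, with the following property. On $\Omega_n$, if $s<n$ and the times $s$ and $s+1$ are myopic, then
\begin{gather}
p_e^{s+2}-p_e^{s+1}=V_s\cdot(\epsilon^{s+1}-\bar\epsilon_s)+\tO\big(H_s\Jmin_s^{-1/2}\big),\label{step}\\
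|g_e(s)|+\sum_{f\ne e}|Y_{ef}(s)|\,|g_f(s)|\lesssim v_s+H_s .\label{vol}
\end{gather}
\end{lemma}

\begin{proof}
Consider any one link, and let $\Delta b=b_{s+1}-b_s$. Let $\ell$ be the change of its estimated line at the price $p^{s+1}$. By \eqref{rec},
\[
\Delta b=-\psi'(\tilde\beta_s)g_sr_s+O(g_s^2r_s^2),\qquad
\ell=\frac{\epsilon^{s+1}-z_s}{s+1}-\tilde u_s\Delta b .
\]
Both $r_s$ and $\epsilon^{s+1}-z_s$ equal $\epsilon^{s+1}-\bar\epsilon_s+\tO(|u_s|J_s^{-1/2})$. By \eqref{h}, therefore,
\[
(\ell,\Delta b)=\Big(\frac1{s+1}+\psi'(\tilde\beta_s)\tilde u_sg_s,\ -\psi'(\tilde\beta_s)g_s\Big)(\epsilon^{s+1}-\bar\epsilon_s)+\tO\big(h_sJ_s^{-1/2}\big).
\]
At a myopic time, define $V_s$ by substituting the leading terms for all links into \eqref{sens}. At other times put $V_s=0$. The bound on $v_s$ follows from \eqref{h}. The second-order remainder in the Taylor expansion of $P$ is $\tO(H_s/\Jmin_s)$, which proves \eqref{step}.

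The coordinates of $V_s$ satisfy
\[
b_eV_{s,f}=(I-Y)_{ef}\,\frac{W_f\,\psi'(\tilde\beta_f)}{2b_f}\,g_f+O(h_f).
\]
By \eqref{err}, $|\tilde\beta_f|\lesssim1$, so $\psi'(\tilde\beta_f)\gtrsim1$. If $|z_f|\le w_0$, then $W_f\ge w_0$ by \eqref{w0} and \eqref{supply}. Otherwise $h_f\gtrsim z_f^2\ge w_0^2$, and so $|g_f|\le C\lesssim h_f$. In both cases $|(I-Y)_{ef}g_f|\lesssim v_s+h_f$. Proposition \ref{pr:sens}(i) gives \eqref{vol}.
\end{proof}

\section{Three Lemmas on Price Deviations}\label{C}
In Appendices \ref{C} and \ref{D}, the conclusions hold on $\Omega_n$ when $n$ is settled. The exponent $\rho>0$ is arbitrary but fixed, and $n$ is large in terms of $\rho$.

The first lemma says that a link with small dispersion limits the movement of its own slope estimate and of the estimates coupled to it. Its proof is a discrete analogue of the It\^o--Tanaka method for bounding occupation times.

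\begin{lemma}\label{lem:chase}
Let $n^\rho\le t<T\le n$ and $J_e(T)\le K\le t^{4/9}$. Then
\[
\sum_{t\le s<T}\Big(|g_e(s)|+\sum_{f\ne e}|Y_{ef}(s)|\,|g_f(s)|\Big)\lesssim K\Jmin_t^{-1/2}\le CK .
\]
\end{lemma}

\begin{proof}
Write $x_s=u_e(s)$ and $Z_s=V_s\cdot\epsilon^{s+1}$. Then $\E[Z_s\mid\cF_s]=0$, $\E[Z_s^2\mid\cF_s]\ge v_s^2/C$, and $|Z_s|\le Cv_s$. Define $\phi$ by
\[
\phi(0)=\phi'(0)=0,\qquad \phi''(x)=\frac1{|x|+1/n}.
\]
This function is $C\ln n$-Lipschitz on bounded intervals. Put $R_s=\phi(x_s+Z_s)-\phi(x_s)$ and $\mu_s=\E[R_s\mid\cF_s]$. The differences $R_s-\mu_s$ are bounded by $Cv_s\ln n$, and they define the further martingale included in $\Omega_n$. All sums below run over $t\le s<T$.

{\bf Step 1: A lower bound on $\mu_s$.} Taylor's formula gives
\[
\mu_s\ge\frac{v_s^2}{C(|x_s|+v_s+1/n)} .
\]
By \eqref{vol}, $|x_s|\le2K|g_e(s)|\lesssim K(v_s+H_s)$. Also $1/n\le H_s$ and $K\ge1/C$. Since $v\le v^2/(v+H)+H$, we obtain
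\begin{equation}\label{gain}
v_s\lesssim K\mu_s+H_s .
\end{equation}

{\bf Step 2: An upper bound on $\sum\mu_s$.} By Cauchy--Schwarz and $K^2\le t$,
\[
\sum\frac{|x_s|}{s+1}\le C\sqrt{K/t}\le CK^{-1/2}\le C\Jmin_t^{-1/2}.
\]
We have $x_{s+1}-x_s=p_e^{s+2}-p_e^{s+1}-x_s/(s+1)$. Thus \eqref{step}, \eqref{h} and \eqref{err} give
\[
\sum|x_{s+1}-x_s-Z_s|\lesssim t^{-1/2}\sum v_s+\Jmin_t^{-1/2}.
\]
By \eqref{err}, both $p_e^{t+1}$ and $p_e^{T+1}$ equal $p_e^*+\tO(\Jmin_t^{-1/2})$. Hence $|x_T-x_t|\lesssim\Jmin_t^{-1/2}$. Comparing $\sum R_s$ with $\phi(x_T)-\phi(x_t)$ yields
\[
\sum R_s\lesssim t^{-1/2}\sum v_s+\Jmin_t^{-1/2}.
\]
Since $\sum v_s^2\lesssim1/\Jmin_t$, inequality \eqref{mart} gives the same bound for $\sum\mu_s$.

{\bf Step 3: Conclusion.} Summing \eqref{gain}, we get
\[
\sum v_s\lesssim Kt^{-1/2}\sum v_s+K\Jmin_t^{-1/2}+1 .
\]
The factor $Kt^{-1/2}\le n^{-\rho/18}$ is smaller than any negative power of $\ln n$, so the first term can be absorbed. Also $K\Jmin_t^{-1/2}\ge1/C$. Now sum \eqref{vol}.
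\end{proof}

The second lemma says that the constraints force prices to move on every cut.

\begin{lemma}\label{lem:cut}
For every cut $\cA$ and $n^\rho\le T\le n$,
\[
\sum_{\lfloor T/2\rfloor\le s<T}\ \sum_{f\in\cA}|u_f(s)|\gtrsim\sqrt T,
\qquad\text{and}\qquad \max_{f\in\cA}J_f(T)\gtrsim T^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $t=\lfloor T/2\rfloor$, and let $\Sigma$ be the double sum. The number $\lambda_\cA\cdot w^{s+1}$ does not depend on $s$. For $f\in\cA$ and $t\le s<2t$ we have $|\bar p_f(s)-\bar p_f(t)|\le\Sigma/t$. By \eqref{supply}, there is an $x$, independent of $s$, such that
\[
|\lambda_\cA\cdot\bar\epsilon_s-x|\le C\Big(\sum_{f\in\cA}|u_f(s)|+\frac\Sigma t\Big).
\]
Summing and using \eqref{osc} gives $\Sigma\gtrsim\sqrt T$.

Let $K=\max_{f\in\cA}J_f(T)$. If $K>T^{1/3}$, the second claim is immediate. Otherwise apply Lemma \ref{lem:chase} to each $f\in\cA$ and use $|u_f|\le2K|g_f|$. This gives $\Sigma\lesssim K^2$, so $K\gtrsim T^{1/4}$.
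\end{proof}

The third lemma says that a link with small dispersion also stops the dispersion from growing on well-estimated links that are strongly coupled to it.

\begin{lemma}\label{lem:stall}
Fix $c_1>0$. Let $n^\rho\le K$, $K^4\le t$, and $t^2\le T\le n$. Suppose that the component splits into nonempty sets $\cS$ and $\cL$ with
\[
J_e(T)\le K\quad(e\in\cS),\qquad J_f(t)\ge K^3\quad(f\in\cL).
\]
Then there is $s_0\in[t,2t)$ such that $J_f(T)\le t^2$ for every $f\in\cL$ with $\max_{e\in\cS}|Y_{ef}(s_0)|\ge c_1$.
\end{lemma}

\begin{proof}
Since $K\le T^{1/8}$, Lemma \ref{lem:cut} shows that $\cS$ is not a cut. So the submatrix $B_\cL$ of columns in $\cL$ has full row rank.

Put $\omega=K^{-3/2}$ and $U_s=\sum_{e\in\cS}|u_e(s)|$. Then $\sum_{s<T}U_s^2\le CK$ and $\sqrt{K/t}\le\omega$. Choose $s_0\in[t,2t)$ with $U_{s_0}\le C\omega$. For $t\le s<T$, let $\delta$ denote the change in a quantity from time $s_0$ to time $s$.

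{\bf Step 1: Prices and slopes are nearly constant.} Let $e\in\cS$. Then $|\delta\bar p_e|\le\sum_{t\le j<T}U_j/j\le C\omega$. By \eqref{supply} and \eqref{err},
\[
|\delta p_e|+|\delta w_e|\lesssim\omega+U_s .
\]
For $f\in\cL$, the estimate is within $\tO(\omega)$ of $\theta_f$ at both times. The first form of \eqref{kkt} gives
\[
\delta p_f=\frac{(B^\top\delta\sigma)_f}{2\xi_f}+\tO(\omega),\qquad
\delta w_f=-\frac{\beta_f(B^\top\delta\sigma)_f}{2\xi_f}+\tO(\omega).
\]
Now $B\,\delta w=0$, and $B_\cL\operatorname{diag}(\beta_f/\xi_f)B_\cL^\top$ is one of finitely many invertible matrices. Therefore
\begin{equation}\label{dp}
\|\delta\sigma\|+\|\delta p\|\lesssim\omega+U_s .
\end{equation}
For $e\in\cS$ we have $z_e(s_0)=\tO(\omega)$, so $W_e(s_0)\ge w_0$. The second form of \eqref{kkt} shows that $\delta(W_e/b_e)=\tO(\omega+U_s)$. Since $W_e(s_0)\,\delta(1/b_e)=\delta(W_e/b_e)-\delta W_e/b_e(s)$, the same bound holds for $\delta b_e$. For $f\in\cL$ we have $\delta b_f=\tO(\omega)$. Consequently
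\begin{equation}\label{dY}
\|Y(s)-Y(s_0)\|\lesssim\omega+U_s .
\end{equation}

{\bf Step 2: Deviations are small.} Let $t'=\lceil t^{3/2}\rceil$ and $t'\le s<T$. Average \eqref{dp} over the times before $s$. The first $t$ days contribute at most $Ct/s\le C\omega$, and $s^{-1}\sum_{j<s}U_j\le C\omega$. Hence $\bar p_f(s)=p_f^{s_0+1}+\tO(\omega)$, and
\[
|u_f(s)|\lesssim\omega+U_s\qquad\text{for every link }f .
\]

{\bf Step 3: The dispersion stalls.} Let $e\in\cS$ and $f\in\cL$ satisfy $|Y_{ef}(s_0)|\ge c_1$, and let $t'\le s<T$. If $U_s\ge\omega$, then $u_f(s)^2\lesssim U_s^2$. If $U_s<\omega$, then $|u_f(s)|\lesssim\omega$, and \eqref{dY} gives $|Y_{ef}(s)|\ge c_1/2$. In both cases,
\[
u_f(s)^2\lesssim\omega J_f(T)\,|Y_{ef}(s)|\,|g_f(s)|+U_s^2 .
\]
Summing and applying Lemma \ref{lem:chase} to $e$ gives
\[
J_f(T)-J_f(t')\lesssim K^{-1/2}J_f(T)+K .
\]
Since $K\ge n^\rho$, it follows that $J_f(T)\le2J_f(t')+\tO(K)\le t^2$.
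\end{proof}

\section{Growth of the Price Dispersion}\label{D}
\begin{proposition}\label{pr:grow}
On $\Omega_n$, if $n$ is large and settled, then $\Jmin_n\ge n^{2\gamma}$. If the component has one degree of freedom, then $\Jmin_n\gtrsim n^{1/3}$.
\end{proposition}

\begin{proof}
{\bf Step 1: Some polynomial growth on every link.} Define $\delta_m=1/5$ and $\delta_k=\delta_{k+1}^2/7$. We prove the following claim by downward induction on $k$. For each fixed $\rho>0$, large $n$, and $T\in[n^\rho,n]$, fewer than $k$ links satisfy $J_e(T)\le T^{\delta_k}$.

The case $k=m$ follows from Lemma \ref{lem:cut}, because the whole component is a cut. Let $k<m$, and suppose that a set $\cS$ of $k$ links has $J_e(T)\le K:=T^{\delta_k}$. Write $\delta=\delta_{k+1}$ and $t=\lfloor T^{\delta/2}\rfloor$. For large $n$,
\[
K^3\le t^\delta,\qquad K^4\le t,\qquad t^2\le T^\delta .
\]
By the induction hypothesis at time $t$, with a smaller $\rho$, at most $k$ links have $J_e(t)\le t^\delta$. The links of $\cS$ do, so all others have $J_f(t)>K^3$. Lemma \ref{lem:stall} and Proposition \ref{pr:sens}(ii) now give a link $f\notin\cS$ with $J_f(T)\le t^2\le T^\delta$. Thus $k+1$ links have dispersion at most $T^\delta$ at time $T$, contrary to the induction hypothesis.

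The case $k=1$ and \eqref{err} show that $Y(s)$ approaches $Y^*:=Y(\beta)$ as $n\to\infty$, uniformly over $s\in[n^\rho,n]$.

{\bf Step 2: The exponent $2\gamma$.} Define
\[
t_1=\lfloor n^{5^{1-m}}\rfloor,\quad t_{k+1}=t_k^5,\qquad
\Lambda_1=t_1^{1/5},\quad\Lambda_{k+1}=\Lambda_k^{1/3}.
\]
We show that at least $k$ links have $J_e(t_k)\ge\Lambda_k$ for each $k\le m$. The case $k=1$ follows from Lemma \ref{lem:cut}.

Suppose that a set $\cL$ of $k<m$ links proves the claim for $k$, but that the claim fails for $k+1$. Put $t=t_k$, $T=t^5$ and $K=\Lambda_{k+1}\le t^{1/15}$. Every link in $\cS=\cL^c$ has $J_e(T)<K$, so Lemma \ref{lem:stall} applies.

Fix $e\in\cS$, and let $\cA$ be the support of row $e$ of $Y^*$. This row is a nonzero vector in the row space of $B$, so $\cA$ is a cut. By Step 1, there is a constant $c_1>0$ with $|Y_{ef}(s)|\ge c_1$ for all $f\in\cA$ and $s\in[t,T]$. Hence each $f\in\cA$ satisfies $J_f(T)\le t^2$, by Lemma \ref{lem:stall} if $f\in\cL$ and trivially if $f\in\cS$. Lemma \ref{lem:chase} gives $\sum_{t\le s<T}|g_f(s)|\lesssim K$. By Lemma \ref{lem:cut},
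\[
t^{5/2}=\sqrt T\lesssim\sum_{t\le s<T}\sum_{f\in\cA}|u_f(s)|\lesssim t^2K\le t^{2+1/15},
\]
which is false for large $n$.

Since $t_m\le n$, we conclude that $\Jmin_n\ge\Lambda_m\ge\frac12n^{3\cdot15^{-m}}\ge n^{2\gamma}$.

{\bf Step 3: One degree of freedom.} Let $b\circ u$ have entries $b_eu_e$. At a myopic time $s$, \eqref{con} and \eqref{supply} give
\[
B(b\circ u)=B\bar y_s-\kappa=\frac1s\sum_{d\le s}B(y^d-w^d).
\]
For myopic $j$ we have $y^{j+1}-w^{j+1}=\epsilon^{j+1}-z_j$. Moreover $\sum_{2\le j<s}\|z_j\|\lesssim\sqrt s$, by \eqref{h}, \eqref{err} and Cauchy--Schwarz. The other days contribute $O(\tau_n)$ to the sum. So $B(b\circ u)=\tO(s^{-1/2})$ for $n^{1/5}\le s\le n$.

The kernel of $B$ is spanned by one vector. This vector has no zero entry, because no link of the component is fixed. Hence $|u_f(s)|\le C|u_e(s)|+\tO(s^{-1/2})$ for all $e,f$ in this range of $s$, and so
\[
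\Jmax_s\le C\Jmin_s+Cn^{1/5}.
\]
For $s\ge\lfloor n/2\rfloor$, Lemma \ref{lem:cut} gives $\Jmax_s\gtrsim n^{1/4}$. Therefore $\Jmax_s\le C\Jmin_s$ for these $s$.

If $\Jmax_n>n^{2/5}$, we are done. Otherwise, divide $[\lfloor n/2\rfloor,n]$ into $O(\ln n)$ consecutive intervals on each of which $\Jmax$ grows by at most a constant factor. On such an interval $[t,T]$, apply Lemma \ref{lem:chase} with $K=\Jmax_T\le C\Jmin_t$. For every $e$ it gives
\[
\sum_{t\le s<T}|u_e(s)|\lesssim K^2\Jmin_t^{-1/2}\le C\Jmax_n^{3/2}.
\]
Adding the intervals and using Lemma \ref{lem:cut} yields $\sqrt n\lesssim\Jmax_n^{3/2}$. Thus $\Jmin_n\gtrsim n^{1/3}$.
\end{proof}

\section{Proofs of Theorems \ref{th:est}, \ref{th:reg}, and \ref{th:clip}}\label{E}
\begin{proof}[Proof of Theorem \ref{th:est}]
The estimated line on a link passes through $(\bar p_s,\ \alpha-\beta\bar p_s+\bar\epsilon_s)$, and $\bar p_s\in[p_{\min},p_{\max}]$. By Assumption \ref{ass} and compactness, time $s$ is myopic whenever $\|\bar\epsilon_s\|$ is below a fixed positive constant. Thus every large $n$ is settled on $\Omega_n$.

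For a coupled link, Proposition \ref{pr:grow} and \eqref{err} give $\|\vartheta_e^n-\theta_e\|^2\lesssim n^{-2\gamma}$ on $\Omega_n$. With one degree of freedom, they give $\|\vartheta_e^n-\theta_e\|^2\lesssim n^{-1/3}$. The estimates are bounded and $\Omega_n$ is overwhelming, so the bounds in expectation follow. The Borel--Cantelli lemma gives almost sure convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reg}]
Let $Q(p)$ be the objective of \eqref{qp} for $\theta$. It is the expected payoff when supply equals mean demand. The Lagrangian is quadratic and stationary at $p^*$, so
\[
Q(p^*)-Q(p)=\sum_e\xi_e\beta_e(p_e-p_e^*)^2-\sigma(\theta)\cdot\big(B(\alpha-\beta\circ p)-\kappa\big).
\]
At a myopic time $s$, \eqref{supply} gives $B(\alpha-\beta\circ p^{s+1})-\kappa=-Bz_s$. The payoff is Lipschitz in the supply. Hence the conditional expected regret on day $s+1$ is
\begin{equation}\label{reg}
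\sum_e\xi_e\beta_e(p_e^{s+1}-p_e^*)^2+O(\|z_s\|).
\end{equation}
Take $n=D$. On $\Omega_D$, the days that are not myopic contribute $O(\tau_D)$ in total. Also $\sum_s\|z_s\|^2\lesssim1$, and so $\sum_s\|z_s\|\lesssim\sqrt D$.

On a fixed link the supply equals $w_e^*$. At myopic times, therefore, $\beta_e(p_e^{s+1}-p_e^*)=z_e(s)$, and the total squared price error is $\tO(1)$. On coupled links, Theorem \ref{th:est} bounds the expected squared price error, since $P$ is Lipschitz and separates over components. There are no other links. Summing \eqref{reg} and dividing by $D$ proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clip}]
Supplying $\alpha_{\max}$ on every link is feasible for every estimate in $\Theta$, and the objective is uniformly strongly concave. So the policy has uniformly bounded decisions. On an interior day it acts on the least squares estimate, which equals $\vartheta^s$. Thus Appendices \ref{A}--\ref{D} apply, with constants independent of $n_0$. All links are coupled. The least squares intercept has error $\bar\epsilon_s+(\tilde\beta_s-\beta)\bar p_s$, so it also obeys the bound in \eqref{err}.

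(i) Almost surely, $\Omega_n$ holds for all large $n$. On the stated event, all large $n$ are settled. Proposition \ref{pr:grow}, \eqref{err} and \eqref{reg} then bound the estimation error and the sum of conditional expected regrets. By \eqref{mart}, the realized total regret differs from that sum by $O(\sqrt D\ln D)$ almost surely.

(ii) Suppose that $n+1$ is the first day after $n_0$ that is not interior. Then the least squares estimate at time $n$ is at least a fixed distance from $\theta$. Suppose also that $\Omega_{n-1}\cap\Omega_n$ holds. If $n_0\le\tau_{n-1}$, then $n-1$ is settled, and every link has $J_e(n)\ge(n-1)^{2\gamma}$. Otherwise the warm start gives $J_e(n)\ge n_0/C\ge\tau_{n-1}/C$. For large $n$, both cases contradict \eqref{err}. Summing the failure probabilities of $\Omega_{n-1}\cap\Omega_n$ over $n\ge n_0$ proves the claim.
\end{proof}

\section{Proof of Proposition \ref{pr:fail}}\label{F}
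Take $\alpha=4$, $\beta=2$, $c=1/5$, and price limits $[1/2,3/2]$. Take a short slope range with $\beta_{\min}<2<\beta_{\max}$, and shocks uniform on $[-\eta,\eta]$. For small $\eta$, Assumption \ref{ass} holds and every time $s\ge2$ is myopic.

{\bf Step 1: A multiplicative recursion.} Suppose that $\tilde\beta_s$ and $\tilde\beta_{s+1}$ lie in $[\beta_{\min},\beta_{\max}]$. Write $p=p^{s+1}$ and $p'=p^{s+2}$, and define
\[
\Gamma_s=\sum_{d\le s}(p-p^d)(2p-c-p^d).
\]
By \eqref{kkt}, the fitted line at time $s$ takes the value $-\epsilon^-$ at the point $2p-c$. The next observation changes its value at a point $x$ by $r_s\sum_{d\le s}(p-p^d)(x-p^d)/((s+1)J_{s+1})$. It follows that
\begin{equation}\label{mult}
p'-p=\frac{r_s\Gamma_s}{2(s+1)\tilde\beta_{s+1}J_{s+1}},\qquad
\Gamma_{s+1}=\Gamma_s(1+k_sr_s),\qquad
k_s=\frac{2p+2p'-c-3\bar p_{s+1}}{2\tilde\beta_{s+1}J_{s+1}} .
\end{equation}

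{\bf Step 2: Initial prices.} Fix a small $\delta>0$, and take $p^1=x_0-\delta$ and $p^2=x_0+\delta$. Then
\[
\Gamma_2=2\big[(p^3-x_0)(2p^3-c-x_0)+\delta^2\big].
\]
For every $q$ near $p^*$, some $x_0=q+O(\delta^2)$, continuous in $q$, makes this expression vanish at $p^3=q$.

Now fix $\eta$ small in terms of $\delta$. The price $p^3$ is a smooth function of $(\epsilon^1,\epsilon^2)$, with value $p^*$ and nonzero gradient at the origin. Its support therefore contains a neighborhood of $p^*$, uniformly for $x_0$ in a small interval. We can thus choose $q\ne p^*$, with its corresponding $x_0$, so that $q$ lies in this support. For every $\zeta'>0$, the event $|p^3-q|+|\Gamma_2|<\zeta'$ has positive probability.

{\bf Step 3: The price freezes.} Let $\zeta\in(0,1)$, and let $N$ be the first $s$ with $\sum_{j=2}^s|\Gamma_j|>\zeta$. In this step, $C$ does not depend on $\eta$ or $\zeta$. For $s<N$, we claim that
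\[
\sum_{d\le s+2}|p^d-p^{s+2}|\le C,\qquad |\tilde\beta_{s+2}-\beta|\le C\eta,\qquad |p^{s+2}-p^3|\le C\zeta\eta .
\]
This follows by induction from \eqref{mult}, which gives $|p^{j+2}-p^{j+1}|\le C\eta|\Gamma_j|/j$, and from the bound $|\tilde\beta_j-\beta|\le\eta\sum_{d\le j}|p^d-\bar p_j|/J_2$. In particular, the slopes stay in $[\beta_{\min},\beta_{\max}]$, $J_s\le C$, and $|u_s|\le C/s$.

For $s<N$ we therefore have $r_s=\epsilon^{s+1}-\bar\epsilon_s+O(\eta/s)$ and $k_s=k_s^\circ+O(1/s)$. Here $k_s^\circ=(p^{s+1}-c)/(2\tilde\beta_sJ_s)$ is $\cF_s$-measurable and lies in $[1/C,C]$. Since $\eta$ is small,
\[
\ln(1+k_sr_s)\le k_s^\circ\epsilon^{s+1}-\tfrac14(k_s^\circ\epsilon^{s+1})^2+C\big(|\bar\epsilon_s|+1/s\big).
\]
The first two terms have a combined conditional mean of at most $-\eta^2/C$. Apply the Azuma--Hoeffding inequality to them and to the partial sums of the shocks. We obtain constants $L,c_2>0$, not depending on $(\epsilon^1,\epsilon^2)$, such that with conditional probability at least $1/2$,
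\[
|\Gamma_s|\le|\Gamma_2|\,e^{L-c_2s}\qquad\text{for all }s\le N .
\]
If $\zeta'$ is small enough in terms of $\zeta$, this forces $N=\infty$. The prices then converge to a limit within $C\zeta+\zeta'$ of $q$. Choose $\zeta$ and $\zeta'$ so that this distance is below $|q-p^*|/2$.

With positive probability, the limit is therefore interior and at least $|q-p^*|/2$ away from $p^*$. Equation \eqref{reg} also holds without constraints, and its error terms sum to $o(D)$ in expectation. Hence $\liminf_D\Delta_D>0$. \qed

\end{document}
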